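# Averaging without Mixing: Slow-Fast Langevin Dynamics with Bounded Scores Follows a Local Marginal Likelihood at Most Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow-fast Langevin methods for maximum marginal likelihood estimation rest on an averaging principle, which applies once the scale separation $\epsilon$ is small compared with the mixing rate of the latent sampler. For multimodal posteriors this regime is usually out of reach. We prove an averaging principle that makes no assumption on mixing. Suppose that the joint log-likelihood is smooth with Lipschitz gradient, and that its parameter derivatives are bounded uniformly in the latent variable. We compare the continuous-time parameter process with noisy gradient ascent on an explicit *local* marginal likelihood, on a finite time interval, from a random initial parameter, and until exit from a fixed ball. The mean square error satisfies
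$$\int_I^\infty \mathcal E(\epsilon)\,\frac{d\epsilon}{\epsilon}\le C .$$
Here $I$ is the relative Fisher information of the initial latent law, and $C$ is independent of the latent dimension, the energy barriers and the spectral gap. For a stationary latent start, we show that a spectral non-resonance condition is necessary and sufficient for averaging, and that the resulting logarithmic worst-case rate is optimal. Finally, we replace bounded scores by a transport-information inequality for the score alone, which can hold when mixing is exponentially slow. We then obtain an explicit bound, valid for every run length, on the time-averaged gradient of the true log marginal likelihood along the discretised algorithm.

## 1 Introduction

Many algorithms for maximum marginal likelihood estimation (MMLE) run a Markov chain on the latent variables while they update the parameter. Akyildiz, Ottobre and Souttar [1] proposed to understand these methods as discretisations of a slow-fast system of Langevin equations. When the latent process is much faster than the parameter process, the latter feels only a posterior average, and so it climbs the marginal likelihood. They proved this, uniformly in time, for strongly convex models, and called the Euler scheme of the system the Slow-Fast Langevin Algorithm (SFLA).

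They also ran SFLA on a Bayesian neural network, an example outside their theory. The difficulty with such examples goes beyond the loss of convexity. A Langevin sampler for a multimodal posterior may need a time exponential in the dimension to equilibrate. No affordable scale separation then makes the latent process fast, and the usual averaged equation need not describe the algorithm at all. Nor can one simply condition on the mode in which the sampler is trapped. A general landscape has no canonical partition into modes, and it may have relaxation times on every scale.

This paper asks what remains of the multiscale picture in that situation. Does the parameter still follow a closed equation? If so, which function does it maximise, and how small must $\epsilon$ be?

**Contributions.** The first two results concern the continuous-time system with bounded scores. They hold on a finite time interval and inside a ball of parameters, with a random initial parameter.

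- We define a local marginal likelihood and show that the parameter follows its gradient for all $\epsilon$ above the initial Fisher information, apart from a set of bounded logarithmic measure (Theorem 1). The landscape determines where the bad scales lie, but the bound on their measure does not depend on it.
- For a stationary latent start we characterise the bad scales by a spectral condition. At those scales no approximation built from the initial data and the slow noise can work. We also show that the rate in Theorem 1 is optimal (Theorem 2).
- For SFLA itself, with possibly unbounded scores, we show that an inequality for the score alone can replace mixing. It gives approximate stationary points of the true marginal likelihood in polynomially many steps (Theorem 3).

Section 2 fixes the setting and Section 3 introduces the local marginal likelihood. Section 4 states the results and compares them with earlier work. Section 5 lists the assumptions and the intermediate estimates. The appendices contain the proofs.

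## 2 Background

### 2.1 Problem definition

Fix the data $y$. Let $\theta\in\mathbb R^d$ be the parameter and $x\in\mathbb R^{d_x}$ the latent variable. Write
$$U(\theta,x)=-\log p_\theta(x,y),\qquad b=\nabla_\theta U,\qquad G(\theta)=-\log p_\theta(y),$$
and let $\pi_\theta\propto e^{-U(\theta,\cdot)}$ be the posterior. We call $b$ the score, ignoring its sign. MMLE is the minimisation of $G$, and $\nabla G(\theta)=\int b\,d\pi_\theta$. The system of [1] is
$$d\theta_t=-b(\theta_t,X_t)\,dt+\sqrt{2/\beta}\,dW^0_t,\qquad dX_t=-\frac1\epsilon\nabla_xU(\theta_t,X_t)\,dt+\sqrt{2/\epsilon}\,dW^1_t, \tag{1}$$
with independent Brownian motions $W^0,W^1$. We allow any $\beta\in[1,\infty]$, so the slow equation may be noiseless.

### 2.2 Background on the frozen process

For a vector field $v$ with values in $\mathbb R^{d_x}$, put
$$D_\theta v=\operatorname{div}_xv-\nabla_xU(\theta,\cdot)\cdot v,\qquad \mathcal L_\theta=D_\theta\nabla_x .$$
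The operator $\mathcal L_\theta$ generates the frozen process, that is, the fast equation with $\theta$ fixed and $\epsilon=1$. It is self-adjoint in $L^2(\pi_\theta)$, and $C_c^\infty$ is dense in its form domain $H^1(\pi_\theta)$; see [3, Chapter 3].

The normalised resolvent $\mathcal R^\theta_\epsilon=\epsilon(\epsilon-\mathcal L_\theta)^{-1}$ is the Markov operator that runs the frozen process for an exponential time of mean $1/\epsilon$. It maps bounded smooth functions to bounded smooth functions, and
$$\int(f-\mathcal R^\theta_\epsilon f)\,\varphi\,d\pi_\theta=\frac1\epsilon\int\nabla\mathcal R^\theta_\epsilon f\cdot\nabla\varphi\,d\pi_\theta,\qquad\varphi\in H^1(\pi_\theta). \tag{2}$$
We use $\theta=0$ as a reference parameter and write $\pi,\mathcal L,\mathcal R_\epsilon$ for the objects at $0$.

The relative Fisher information of $\nu=\psi^2\pi$ is $I(\nu|\pi)=4\int|\nabla\psi|^2d\pi$. It can be made small without mixing. Suppose that $\nabla U$ is $L$-Lipschitz and that the starting law has relative entropy at most $\mathsf H$. Then $N\ge9\mathsf H/d_x$ unadjusted Langevin steps of suitable size, interpolated and stopped at a uniform random time, give a law with $I\le 8L\sqrt{d_x\mathsf H/N}$ [4, Theorem 2].

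## 3 Local averaging approach to MMLE

Define the likelihood ratio and the *local marginal likelihood* by
$$w(\theta,x)=\frac{p_\theta(x,y)}{p_0(x,y)},\qquad Z_\epsilon(\theta,x)=\big(\mathcal R_\epsilon w(\theta,\cdot)\big)(x). \tag{3}$$
Thus $Z_\epsilon(\cdot,x)$ averages the likelihood ratio over the part of the latent space that can be reached from $x$ in time $1/\epsilon$. It is a smoothed expectation of the Monte Carlo likelihood of Geyer and Thompson [12]. It is also unbiased:
$$\int Z_\epsilon(\theta,x)\,\pi(dx)=\frac{p_\theta(y)}{p_0(y)} .$$
For intuition, suppose that the sampler equilibrates in a mode $A$ and stays there. Then $Z_\epsilon$ is roughly proportional to $\int_Ap_\theta(x,y)\,dx$. Definition (3) does not require such a set to exist.

Let $B\subset\mathbb R^d$ be the open ball of radius $R$ about $0$, and let $\Pi$ be the projection onto $\bar B$. The *locally averaged process* is
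$$d\bar\theta_t=(\nabla_\theta\log Z_\epsilon)(\Pi\bar\theta_t,X_0)\,dt+\sqrt{2/\beta}\,dW^0_t,\qquad\bar\theta_0=\theta_0 . \tag{4}$$
This is the Langevin optimiser for an objective that is fixed at time zero. The projection only extends the drift outside $B$. We write $\theta^{\rm av}$ for the classical averaged process, defined by (4) with $p_\theta(y)$ in place of $Z_\epsilon$.

In Theorems 1 and 2, $\theta_0$ is uniform on $B$ and independent of $X_0\sim\nu$. Fix $T>0$, let $\tau$ be the exit time of $\theta_t$ from $B$, and set
$$\mathcal E(\epsilon)=\mathbb E\sup_{t\le T\wedge\tau}|\theta_t-\bar\theta_t|^2,\qquad \mathcal E_{\min}(\epsilon)=\inf_\vartheta\ \mathbb E\sup_{t\le T\wedge\tau}|\theta_t-\vartheta_t|^2 .$$
The infimum runs over all continuous processes $\vartheta$ that are functions of $(\theta_0,X_0,W^0)$. So $\mathcal E_{\min}$ is the smallest error that any elimination of the fast noise can achieve.

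Finally, put $k=\lfloor d/2\rfloor+2$. Let $\sigma_f$ be the spectral measure of $f-\int f\,d\pi$ for $-\mathcal L$, and define
$$\sigma=\sum_{|\alpha|\le k}\int_B\sigma_{\partial^\alpha_\theta w(\theta,\cdot)}\,d\theta,\qquad r(\epsilon)=\int_0^\infty\frac{\lambda\epsilon}{(\lambda+\epsilon)^2}\,\sigma(d\lambda). \tag{5}$$
The *resonance function* $r(\epsilon)$ measures how much of the likelihood ratio relaxes at rates comparable to $\epsilon$. Much faster and much slower relaxation both contribute little.

## 4 Main results

The assumptions are stated in Section 5.1. Assumption 1 asks that $U$ be smooth with $L$-Lipschitz gradient. Assumption 2 asks that its $\theta$-derivatives of orders $1,\dots,k+2$ be bounded by $K$ on $2B\times\mathbb R^{d_x}$.

Except in Theorem 3 and its proof, **the positive constants $c,C$ depend only on $(d,R,K,T)$**. In particular they do not depend on $d_x$, $L$, $\beta$, $\epsilon$ or the landscape $U(0,\cdot)$.

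**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\beta\in[1,\infty]$.*

*(i) For every initial latent law $\nu$ with $I=I(\nu|\pi)<\infty$,*
$$\int_I^\infty\mathcal E(\epsilon)\,\frac{d\epsilon}\epsilon\le C. \tag{6}$$

*(ii) If $\nu=\pi$, then for every $\epsilon>0$,*
$$\mathcal E(\epsilon)\le C\,r(\epsilon),\qquad \mathbb E\sup_{t\le T\wedge\tau}|\theta_t-\theta^{\rm av}_t|^2\le C\int_0^\infty\frac{\epsilon}{\lambda+\epsilon}\,\sigma(d\lambda). \tag{7}$$

By (6), the set $\{\epsilon>I:\mathcal E(\epsilon)>a\}$ has logarithmic measure at most $C/a$. If $\epsilon$ is drawn log-uniformly from $[\epsilon_0,1]$, with $\epsilon_0\ge I$, the expected error is at most $C/\log(1/\epsilon_0)$. The scale separation needed for a given accuracy is therefore the same for every landscape. By Section 2.2, a polynomial burn-in achieves $I\le\epsilon_0$.

The mass of $\sigma$ is at most $C$. If $\mathcal L$ has spectral gap $\lambda_1$, then (7) gives the classical strong rate, with mean square error $C\epsilon/\lambda_1$. In general the second bound in (7) splits according to
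$$\frac{\epsilon}{\lambda+\epsilon}=\frac{\lambda\epsilon}{(\lambda+\epsilon)^2}+\frac{\epsilon^2}{(\lambda+\epsilon)^2}.$$
The last term comes from degrees of freedom that barely move during the run. Using $Z_\epsilon$ in place of $p_\theta(y)$ removes it. The next result shows that the first term is a true obstruction.

**Theorem 2.** *Let $\nu=\pi$ and $\beta\in[1,\infty]$.*

*(i) Under Assumptions 1 and 2, with $p=25d(k+1)$, for every $\epsilon>0$,*
$$c\,r(\epsilon)^p\le\mathcal E_{\min}(\epsilon)\le\mathcal E(\epsilon)\le C\,r(\epsilon).$$

*(ii) There is an absolute constant $c>0$ with the following property. For every $N\ge1$, some model satisfying Assumptions 1 and 2, with $d=R=K=T=1$, has $\mathcal E_{\min}(\epsilon)\ge c/N$ for all $\epsilon\in[2^{-N},1]$.*

Consider any sequence of models and scales $\epsilon_n$, with common $(d,R,K,T)$ and stationary latent start. By part (i), the following are equivalent:

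1. some approximation that ignores the fast noise has vanishing error;
2. the approximation (4) has vanishing error;
3. $\sigma_n([\epsilon_n/A,A\epsilon_n])\to0$ for every $A>1$.

Part (ii) shows that the rate $1/\log(1/\epsilon_0)$ cannot be improved, even by choosing the best $\epsilon\in[\epsilon_0,1]$ and the best approximation with full knowledge of the model.

**Note 1.** Some comments on the scope of these results.

- Both theorems concern the continuous-time system on a finite horizon. Our constants grow exponentially with $KR$ and $T$. We have not tried to optimise $p$.
- The upper bounds extend to any initial law dominated by $M$ times the one above, at the price of a factor $M$.
- If $\beta=\infty$ and $b(\theta,x)\cdot\theta>0$ on $\partial B\times\mathbb R^{d_x}$, then $\tau=\infty$.

We now turn to the true marginal likelihood, to long runs, and to the algorithm. With slow step $\delta$ and fast step $\gamma=\delta/\epsilon$, SFLA is
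$$\theta_{n+1}=\theta_n-\delta\, b(\theta_n,X_n)+\sqrt{2\delta/\beta}\,\xi_n,\qquad X_{n+1}=X_n-\gamma\nabla_xU(\theta_n,X_n)+\sqrt{2\gamma}\,\xi_n', \tag{8}$$
where $\xi_n,\xi'_n$ are independent standard Gaussian vectors. We drop Assumption 2. In its place, Assumption 3 asks that $e^{-U}$ be jointly integrable and that, for all $\theta$ and all laws $q$ with finite second moment,
$$\Big|\int b(\theta,x)\,q(dx)-\nabla G(\theta)\Big|^2\le\kappa\,I(q|\pi_\theta)+\eta^2 . \tag{9}$$
In words, all locally equilibrated laws give nearly the same mean score.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $\beta\in[1,\infty]$, $\epsilon\le1$ and $\gamma L\le1/8$. Suppose that $(\theta_0,X_0)$ has finite second moment and finite relative entropy $\mathsf H_0$ with respect to the normalisation of $e^{-U}$, and that $\mathsf G_0=\mathbb EG(\theta_0)-\inf G$ is finite. Then, with an absolute constant $C$, for every $N\ge1$,*
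$$\frac1N\sum_{n=1}^N\mathbb E|\nabla G(\theta_n)|^2\le C\left[\frac{\mathsf G_0}{N\delta}+\frac{Ld}\beta+\eta^2+(1+\kappa)\Big(\frac{\mathsf H_0}{N\gamma}+\epsilon Ld+\gamma L^2d_x\Big)\right].$$
*If $G$ is $\mu$-strongly convex with minimiser $\theta^\star$, the right-hand side divided by $\mu^2$ bounds $\mathbb E\big|\frac1N\sum_{n=1}^N\theta_n-\theta^\star\big|^2$.*

Any accuracy above the floor $C\eta^2$ is thus reached in polynomially many steps, and the bound does not deteriorate with $N$. The jointly convex setting of [1] is the case $\kappa=L^2/\mu^2$, $\eta=0$. There Theorem 3 gives, for the time average, an explicit dependence on $\epsilon$ and $\beta$, which the discretisation bound of [1] leaves untracked. Example 2 shows that (9) also covers posteriors with arbitrarily slow mixing.

### 4.1 Relation to literature

Quantitative averaging theorems normally assume a mixing rate for the frozen process, and their constants depend on it. The uniform-in-time theory used in [1] requires exponential stability [9]. Xie and Zhang [23] recently weakened this to polynomial mixing, for much more general coefficients than ours. Their estimates are uniform in time, whereas Theorem 1 is uniform over landscapes.

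The closest works in technique are those of Legoll, Lelièvre and Olla [18] and of Pepin [21]. Both obtain strong averaging bounds from the forward-backward martingales of Lyons and Zheng [20], under Poincaré inequalities for conditional laws. We use the same device, together with a resolvent decomposition in the tradition of Kipnis and Varadhan [17], but we need no Poincaré inequality.

Fast processes with several invariant measures are treated by Freidlin and Koralov [11] and by Goddard, Ottobre, Painter and Souttar [13]. Metastable switching is studied by Bruna, Chapman and Smith [5]. These works analyse systems with a given decomposition into ergodic components or wells. Here no decomposition is assumed. The principle that a square function allows only boundedly many bad scales is familiar from ergodic theory [16]. To the best of our knowledge, neither an estimate like (6) for a fully coupled system nor the characterisation in Theorem 2 has appeared before.

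For MMLE, the analyses of SOUL [10] and of particle methods [2, 6] use ergodicity bounds, convexity or log-Sobolev-type inequalities. Fisher information as a substitute for mixing comes from Balasubramanian et al. [4]; see also the locally stationary distributions of [19]. Theorem 3 combines their one-step estimate with a bound on the entropy that the parameter update can inject. Condition (9) is a one-observable version of the transport-information inequalities of [14]. For a prescribed curve of targets, without feedback, Guo, Tao and Chen [15] avoid isoperimetry through a related transport condition.

## 5 Statement of assumptions and proofs

### 5.1 Assumptions

**Assumption 1** (Regularity). $U$ is smooth, $\nabla U$ is $L$-Lipschitz, and $e^{-U(0,\cdot)}$ is integrable.

**Assumption 2** (Bounded scores). $|\partial^\alpha_\theta U(\theta,x)|\le K$ for all $\theta\in2B$, $x\in\mathbb R^{d_x}$ and $1\le|\alpha|\le k+2$.

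**Assumption 3** (Score inequality). $e^{-U}$ is integrable on $\mathbb R^{d+d_x}$, and there are $\kappa,\eta\ge0$ such that (9) holds for every $\theta$ and every law $q$ with finite second moment.

**Example 1.** Let $U=U_0(x)+V(\theta)+\Psi(\theta,x)$, with $V$ smooth and the $\theta$-derivatives of $\Psi$ bounded up to order $k+2$. Then Assumption 2 holds with $K$ independent of $U_0$. Examples 1 and 2 of [1] have this form with $U_0$ quadratic, given enough bounded derivatives. Here $U_0$ can be any potential allowed by Assumption 1. The two numerical examples of [1] have unbounded scores and do not satisfy Assumption 2.

**Example 2.** Suppose that every $\pi_\theta$ satisfies the log-Sobolev inequality $\mathrm{KL}\le I/(2\mu)$. Herbst's argument then gives (9) with $\kappa=L^2/\mu^2$ and $\eta=0$.

Suppose instead that $\pi_\theta=\sum_ja_j(\theta)\,\mathcal N(m_j(\theta),\mathrm{Id})$ is a finite mixture, and let $\omega_j(\theta,x)$ be the conditional probability of component $j$. Differentiating $\pi_\theta$ in $\theta_i$ gives
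$$b_i-\partial_iG=D_\theta\Big(\sum_j\omega_j\,\partial_im_j\Big)-\sum_j\omega_j\,\partial_i\log a_j .$$
Since $\int D_\theta v\,dq=-\int v\cdot\nabla\log(dq/d\pi_\theta)\,dq$, inequality (9) holds with $\kappa=2\sup|\nabla m_j|^2$ (Frobenius norm) and $\eta^2=2\sup|\nabla\log a_j|^2$. Neither constant involves the distances between the modes.

### 5.2 The averaging estimate

In the proofs of Theorems 1 and 2(i) we replace $U$ by
$$U(0,x)+\chi(\theta)\big(U(\theta,x)-U(0,x)\big),$$
where $\chi$ is a smooth cutoff, supported in $2B$ and equal to one near $\bar B$. This changes none of the quantities in the statements, and the gradient remains Lipschitz. From now on $C^{-1}\le w\le C$, the $\theta$-derivatives in Assumption 2 are bounded by $C$ everywhere, and $b=0$ outside $2B$.

Write $\mathbb E_*$ for the expectation when $\nu=\pi$. For $\beta\neq1$ the system (1) is in general not reversible. The first lemma shows that it still obeys the estimates of a stationary reversible process.

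**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $F\ge0$ and $t\le T$.*

*(a)* $\ \mathbb E_*F(\theta_t,X_t)\le C\iint F\,d\pi\,d\theta$.

*(b) If $0<a<R/2$ and $t\le ca^2$, then*
$$\mathbb E_*\big[F(\theta_t,X_t)\,;\,|\theta_0|<R-a\big]\ge c\int_{|\theta|<R-2a}\int F\,d\pi\,d\theta .$$

*(c) If $v:\bar B\times\mathbb R^{d_x}\to\mathbb R^{d_x}$ has compact support and $v,\nabla_xv$ are continuous, then*
$$\mathbb E_*\sup_{t\le T\wedge\tau}\Big|\int_0^t(D_\theta v)(\theta_s,X_s)\,ds\Big|^2\le C\epsilon\int_B\int|v|^2d\pi\,d\theta .$$

*(d) If $\varphi\in C_c^\infty(\mathbb R^{d_x})$, then*
$$\mathbb E_*\sup_{t\le T\wedge\tau}|\varphi(X_t)-\varphi(X_0)|^2\le\frac C\epsilon\int|\nabla\varphi|^2d\pi .$$

The second lemma is a square function estimate for laws that are only locally at equilibrium.

**Lemma 2.** *Let Assumption 1 hold. Let $\nu=\psi^2\pi$ be a probability measure with $\psi\in C_c^\infty$, and put $I=I(\nu|\pi)$. For smooth $f$ with $|f|\le1$,*
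$$\int_I^\infty\Big(\frac1\epsilon\int|\nabla\mathcal R_\epsilon f|^2d\nu\Big)\frac{d\epsilon}\epsilon\le14 .$$

The two lemmas are connected by the following estimate. Set
$$\Gamma_\epsilon(x)^2=\sum_{|\alpha|\le k}\int_B|\nabla_x\partial_\theta^\alpha Z_\epsilon(\theta,x)|^2d\theta,\qquad r_\nu(\epsilon)=\frac1\epsilon\int\Gamma_\epsilon^2\,d\nu .$$
The spectral theorem gives $r_\pi=r$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\nu$ be as in Lemma 2. Then $\mathcal E(\epsilon)\le C\big(r_\nu(\epsilon)+I/\epsilon\big)$ for every $\epsilon>0$.*

All proofs are in Appendix B.

## 6 Conclusions

For models with bounded scores and on finite horizons, the multiscale description of MMLE survives the loss of mixing. At most scales the parameter climbs the local marginal likelihood (3). From a stationary latent start, resonance is the only obstruction. Under the score inequality (9), SFLA finds approximate stationary points of the true marginal likelihood, however slowly the sampler mixes.

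We have not proved a uniform-in-time or discretised version of Theorem 1, nor one for unbounded scores. In the last case a small change of parameter can remove a barrier altogether, so we expect that the local objective would have to change during the run.

## Appendix A. Lemmas

The following known facts are used only for Theorem 3. Part (a) is the integrated form of [4, Lemma 12], which builds on [22]. Part (b) is from [7].

**Lemma 3.** *Let $\varpi\propto e^{-V}$ be a probability measure on $\mathbb R^{d_x}$, with $V$ smooth and $\nabla V$ $L$-Lipschitz.*

*(a) Let $x_s=x_0-s\,g_0+\sqrt2\,W_s$, where $(x_0,g_0)$ is square integrable and independent of the Brownian motion $W$. The laws $q_s$ of $x_s$ satisfy*
$$\mathrm{KL}(q_\gamma|\varpi)+\frac34\int_0^\gamma I(q_s|\varpi)\,ds\le\mathrm{KL}(q_0|\varpi)+\int_0^\gamma\mathbb E|\nabla V(x_s)-g_0|^2ds .$$

*(b) For every law $q$, $\ \int|\nabla V|^2dq\le I(q|\varpi)+2Ld_x$.*

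## Appendix B. Proofs

### B.1 Proof of Lemma 1

*Step 1: time reversal.* Let $m=w\,d\theta\,d\pi$, a multiple of $e^{-U}d\theta\,dx$. Let $\mathbb P_m$ be the $\sigma$-finite law of $z=(\theta,X)$ on $[0,T]$ with initial measure $m$. Define $\hat{\mathbb P}_m$ in the same way, with the slow drift $-b$ replaced by $(1-2/\beta)b$ and the fast equation unchanged. Write $z^\leftarrow_t=z_{T-t}$. We claim the following identity, of the type found in [8]: for every $\Phi\ge0$,
$$\mathbb E_m\Phi(z)=\hat{\mathbb E}_m\Big[\Phi(z^\leftarrow)\,e^{\int_0^T\mathfrak c(z_t)dt}\Big],\qquad \mathfrak c=\Big(1-\frac1\beta\Big)\big(\Delta_\theta U-|b|^2\big). \tag{10}$$

Write (1) as $dz=\mathsf f(z)\,dt+\sqrt{2\mathsf a}\,dW$, with $\mathsf f=-(b,\epsilon^{-1}\nabla_xU)$ and $\mathsf a=\operatorname{diag}(\beta^{-1}\mathrm{Id},\epsilon^{-1}\mathrm{Id})$. For a fixed noise path, $z_0\mapsto z_T$ is a diffeomorphism with Jacobian $\exp\int_0^T\operatorname{div}\mathsf f(z_t)\,dt$. The reversed path $\check z$ solves the equation with drift $-\mathsf f$ and Brownian motion $\check W_t=W_{T-t}-W_T$. Changing variables from $z_0$ to $\check z_0$ therefore turns the weight $e^{-U(z_0)}$ into $\exp(-U(\check z_T)-\int_0^T\operatorname{div}\mathsf f\,dt)$. By Itô's formula this equals
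$$e^{-U(\check z_0)}\,\exp\Big(-\int_0^T\nabla U\cdot\sqrt{2\mathsf a}\,d\check W-\int_0^T\nabla U\cdot\mathsf a\nabla U\,dt\Big)\,\exp\int_0^T\mathfrak c\,dt,$$
because
$$\nabla U\cdot\mathsf a\nabla U+\nabla U\cdot\mathsf f-\operatorname{tr}(\mathsf a\nabla^2U)-\operatorname{div}\mathsf f=\mathfrak c .$$
All terms of order $1/\epsilon$ cancel here. The middle factor is a true martingale, since $\nabla U$ has linear growth. By Girsanov's theorem it changes the drift to $-\mathsf f-2\mathsf a\nabla U=((1-2/\beta)b,-\epsilon^{-1}\nabla_xU)$. This proves (10).

*Step 2: parts (a) and (b).* We have $|\mathfrak c|\le C$. Applying (10) on $[0,t]$ shows that the time-$t$ marginals of both $\mathbb P_m$ and $\hat{\mathbb P}_m$ are at most $Cm$. Also, $\mathbb P_*$ is comparable, up to constants, to $\mathbb P_m$ restricted to $\{\theta_0\in B\}$. This gives (a).

The modified slow drift is bounded. So for $t\le ca^2$ the modified system satisfies $|\theta_t-\theta_0|<a$ with probability at least $1/2$, from any starting point. Inserting this in (10) gives (b).

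*Step 3: parts (c) and (d).* For $v\in C_c^\infty(\mathbb R^{d+d_x};\mathbb R^{d_x})$, consider the path functionals
$$S_t=\int_0^tv(z_s)\circ dX_s,\qquad A_t=\frac1\epsilon\int_0^t(D_\theta v)(z_s)\,ds,\qquad M_t=S_t-A_t .$$
The Stratonovich integral is defined as the limit in measure of trapezoidal sums. Under both $\mathbb P_m$ and $\hat{\mathbb P}_m$ we have $M_t=\sqrt{2/\epsilon}\int_0^tv\cdot dW^1$. By Doob's inequality and Step 2, the integral of $\sup_{t\le T}M_t^2$ under either measure is at most $C\epsilon^{-1}\int|v|^2dm$. By (10), the same bound holds for $\sup_tM_t(z^\leftarrow)^2$ under $\mathbb P_m$.

Trapezoidal sums change sign under time reversal, so
$$M_T(z^\leftarrow)-M_{T-t}(z^\leftarrow)=-S_t(z)-A_t(z).$$
We thus control both $S-A$ and $S+A$, and
$$\mathbb E_m\sup_{t\le T}\,(S_t^2+A_t^2)\le\frac C\epsilon\int|v|^2dm .$$
For (c), extend $v$ as $v(\Pi\theta,x)$, multiply by cutoffs in $\theta$ decreasing to $\mathbf 1_{\bar B}$, mollify, and use the bound on $A$. For (d), take $v=\chi(\theta)\nabla\varphi(x)$, for which $S_t=\varphi(X_t)-\varphi(X_0)$ when $t\le\tau$. ∎

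### B.2 Proof of Lemma 2

Fix $\epsilon\ge I$ and put $a=\sqrt{I/\epsilon}\le1$. Let $u=\mathcal R_\epsilon f$ and $e_f=\epsilon^{-1}\int|\nabla u|^2d\nu$. Inner products in this proof are in $L^2(\nu)$.

We have $f-u=-\epsilon^{-1}\mathcal Lu$. For smooth $\varphi$ with $|\varphi|\le1$, integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\langle\varphi,f-u\rangle-\frac1\epsilon\langle\nabla\varphi,\nabla u\rangle\Big|=\frac2\epsilon\Big|\int\varphi\,\psi\,\nabla\psi\cdot\nabla u\,d\pi\Big|\le a\sqrt{e_f}. \tag{11}$$
Take $\varphi=u$. Since $u(f-u)\le1/4$, we get $e_f\le1/4+\sqrt{e_f}$. Hence $\sqrt{e_f}\le2$ for every admissible $f$, and
$$e_f\le\langle f,u\rangle-\langle u,u\rangle+2a .$$

Next apply (11) with $\varphi=\mathcal R_\epsilon u$, and again with $f$ replaced by $u$ and $\varphi=u$. The two gradient terms coincide. Subtracting gives $|\langle f,\mathcal R_\epsilon u\rangle-\langle u,u\rangle|\le4a$. By the resolvent identity,
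$$e_f\le\langle f,(\mathcal R_\epsilon-\mathcal R_\epsilon^2)f\rangle+6a=\epsilon\frac{d}{d\epsilon}\langle f,\mathcal R_\epsilon f\rangle+6\sqrt{I/\epsilon}.$$
Integrate against $d\epsilon/\epsilon$ over $[I,\infty)$. The first term contributes at most $2$ and the second contributes $12$. ∎

### B.3 Proof of Proposition 1

Drop the subscript $\epsilon$ and put $g=-\nabla_\theta\log Z$. We have $\partial^\alpha_\theta Z=\mathcal R_\epsilon\partial^\alpha_\theta w$. For $|\alpha|\le k+1$ these functions are bounded by $C$, and by interior elliptic estimates their $x$-derivatives are jointly continuous. Since $Z\ge C^{-1}$, also $|g|+|\nabla_\theta g|\le C$.

The space $H^k(B)$ embeds in $C^1(\bar B)$. Apply this to each $\partial_{x_i}Z(\cdot,x)$ and sum the squares, and apply it also to $Z(\cdot,x)-Z(\cdot,x')$. For $\theta\in\bar B$ we obtain
$$|\nabla_xZ|+|\nabla_xg|\le C\Gamma,\qquad|g(\theta,x)-g(\theta,x')|\le C\|Z(\cdot,x)-Z(\cdot,x')\|_{H^k(B)}. \tag{12}$$

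All suprema in time below are over $[0,T\wedge\tau]$. Write $\psi_t=\psi(X_t)$ and $\Omega=\sup_t|\psi_t-\psi_0|$. Then $\mathbb E[\,\cdot\,]=\mathbb E_*[\psi_0^2\,\cdot\,]$, and Lemma 1(d) gives $\mathbb E_*\Omega^2\le CI/\epsilon$.

*Step 1: the score averages to $g$.* We work with one component of $b$ and $g$ at a time. The resolvent equation and its $\theta$-derivative read
$$w=Z-\epsilon^{-1}\mathcal LZ,\qquad bw=gZ-\epsilon^{-1}\mathcal L(gZ).$$
Hence
$$(b-g)\,w=-\epsilon^{-1}\big(D_0(Z\nabla_xg)+\nabla_xg\cdot\nabla_xZ\big).$$
Since $D_\theta v=w^{-1}D_0(wv)$, this is the decomposition
$$b-g=D_\theta v+h,\qquad v=-\frac{Z\nabla_xg}{\epsilon w},\qquad h=-\frac{\nabla_xg\cdot\nabla_xZ}{\epsilon w}. \tag{13}$$
Its divergence is taken at the current parameter, although $Z$ was built from the frozen process at $0$ alone. By (12), $|v|\le C\Gamma/\epsilon$ and $|h|\le C\Gamma^2/\epsilon$.

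Let $J=\sup_t|\int_0^t(b-g)(\theta_s,X_s)\,ds|$, so that $J\le C$. By (13),
$$\psi(b-g)=D_\theta(\psi v)+h',\qquad h'=\psi h-v\cdot\nabla\psi .$$
Therefore
$$|\psi_0|J\le C\Omega+A^*+\int_0^{T\wedge\tau}|h'|\,ds,\qquad A^*=\sup_t\Big|\int_0^tD_\theta(\psi v)\,ds\Big| .$$
If $\Omega>|\psi_0|/2$, then $\psi_0^2J^2\le C\Omega^2$. Otherwise $|\psi_0|J\le C|\psi_s|$ for all $s\le T\wedge\tau$; we then multiply the last inequality by $|\psi_0|J$ and use Young's inequality. In both cases,
$$\psi_0^2J^2\le C\Big(\Omega^2+(A^*)^2+\int_0^{T\wedge\tau}|\psi h'|\,ds\Big).$$
Now $|\psi h'|\le C\epsilon^{-1}(\psi^2\Gamma^2+|\nabla\psi|^2)$. Parts (a) and (c) of Lemma 1 give $\mathbb EJ^2\le C(r_\nu+I/\epsilon)$.

*Step 2: the local likelihood is nearly conserved.* Let $J'=\sup_t\|Z(\cdot,X_t)-Z(\cdot,X_0)\|_{H^k(B)}$. Then
$$|\psi_0|J'\le\sup_t\|\psi_tZ(\cdot,X_t)-\psi_0Z(\cdot,X_0)\|_{H^k(B)}+C\Omega .$$
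Apply Lemma 1(d) to $\varphi=\psi\,\partial^\alpha_\theta Z(\theta',\cdot)$, integrate over $\theta'\in B$, and sum over $|\alpha|\le k$. This gives $\mathbb E(J')^2\le C(r_\nu+I/\epsilon)$.

*Step 3: conclusion.* For $t\le T\wedge\tau$,
$$\bar\theta_t-\theta_t=\int_0^t\Big\{(b-g)(\theta_s,X_s)+\big[g(\theta_s,X_s)-g(\theta_s,X_0)\big]+\big[g(\theta_s,X_0)-g(\Pi\bar\theta_s,X_0)\big]\Big\}ds .$$
Step 1 controls the integral of the first term. By (12), the second term is at most $CJ'$. The third is at most $C|\theta_s-\bar\theta_s|$. Gronwall's lemma completes the proof. ∎

### B.4 Proof of Theorem 1

Suppose first that $\nu$ is as in Lemma 2. Apply that lemma to the bounded functions $\partial^\alpha_\theta w(\theta,\cdot)$, integrate over $B$ and sum over $\alpha$. This gives $\int_I^\infty r_\nu(\epsilon)\,d\epsilon/\epsilon\le C$. Since $\int_I^\infty I\epsilon^{-2}d\epsilon=1$, Proposition 1 yields (6).

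For general $\nu$, approximate $\sqrt{d\nu/d\pi}$ in $H^1(\pi)$ by normalised functions $\psi_n\in C_c^\infty$. The Fisher informations converge, and the laws converge in total variation. The variable $\sup_t|\theta_t-\bar\theta_t|$ is bounded by $C$, and $Z_\epsilon$ does not depend on $\nu$. So the errors converge for each $\epsilon$, and Fatou's lemma gives (i).

For $\nu=\pi$, take for $\psi_n$ normalised cutoffs tending to $1$, with $\|\nabla\psi_n\|_\infty\to0$. Proposition 1 and dominated convergence give $\mathcal E\le Cr$.

Finally, let $\bar w(\theta)=\int w\,d\pi=p_\theta(y)/p_0(y)$. By the Sobolev embedding and Gronwall's lemma,
$$\sup_{t\le T}|\bar\theta_t-\theta^{\rm av}_t|\le C\|Z_\epsilon(\cdot,X_0)-\bar w\|_{H^k(B)}.$$
The norm on the right has second moment $\int\epsilon^2(\lambda+\epsilon)^{-2}\sigma(d\lambda)$. Adding the two bounds proves (7). ∎

### B.5 Proof of Theorem 2

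**Part (i).** Only the lower bound remains to be proved. We first show that predictability of $\theta$ forces the score to be non-resonant, and then transfer this property to $w$. Let $\sigma^\theta$ be the sum of the spectral measures of the components of $b(\theta,\cdot)$ for $-\mathcal L_\theta$, and put
$$\rho_\epsilon(\theta)=\frac1\epsilon\int|\nabla_x\mathcal R^\theta_\epsilon b|^2d\pi_\theta=\int\frac{\lambda\epsilon}{(\lambda+\epsilon)^2}\,\sigma^\theta(d\lambda)\le C .$$

*Step 1: $\int_B\rho_\epsilon\,d\theta\le C\mathcal E_{\min}^{1/25}$.* Let $0<s\le s_0$, where $s_0$ is a small constant. Put $\epsilon'=\epsilon/s^2$ and $u(\theta,\cdot)=\mathcal R^\theta_{\epsilon'}b(\theta,\cdot)$. Then $|u|\le C$, and $u=0$ for $\theta\notin2B$. By (2),
$$\int w\,\Big(u\varphi+\frac1{\epsilon'}\nabla u\cdot\nabla\varphi\Big)d\pi=\int wb\,\varphi\,d\pi,\qquad\varphi\in H^1(\pi).$$
Equip $H^1(\pi)$ with the squared norm $\int(\varphi^2+|\nabla\varphi|^2/\epsilon')\,d\pi$. The form on the left is then bounded and coercive, with constants independent of $\epsilon'$. Both $w$ and $wb$ are $C^2$ functions of $\theta$ with values in $L^\infty$, with derivatives bounded by $C$. Differentiating the Lax–Milgram solution therefore gives
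$$\|\partial^\alpha_\theta u(\theta,\cdot)\|_{L^2(\pi)}\le C,\qquad|\alpha|\le2 .$$
By interior elliptic regularity, $u$ is jointly $C^2$.

We have $\epsilon^{-1}\mathcal L_\theta u=s^{-2}(u-b)$. Let $e_t=e^{-t/s^2}$ and $\phi=\beta^{-1}\Delta_\theta u-b\cdot\nabla_\theta u$. Itô's formula for $e_tu(\theta_t,X_t)$ gives
$$M:=\sqrt{\frac2\epsilon}\int_0^se_t\nabla_xu\,dW^1_t=e_su(\theta_s,X_s)-u(\theta_0,X_0)+\frac1{s^2}\int_0^se_t\,b\,dt-\int_0^se_t\,\phi\,dt-M^0, \tag{14}$$
where $M^0$ is a square integrable stochastic integral against $W^0$. The first term on the right is at most $Ce^{-1/s}\le Cs^2$. By Lemma 1(a), the integral of $e_t\phi$ has $L^2$ norm at most $Cs^2$.

Set
$$Y_t=\theta_t-\theta_0-\sqrt{2/\beta}\,W^0_t=-\int_0^tb\,dt' .$$
After an integration by parts, the third term on the right of (14) is a linear functional $\Lambda(Y)$ with $|\Lambda(Y)|\le s^{-2}\sup_{t\le s}|Y_t|$. Given a predictor $\vartheta$, form $\vartheta_t-\theta_0-\sqrt{2/\beta}\,W_t^0$ and project it onto the ball of radius $T\|b\|_\infty$. Call the result $Y'_t$. Then $|Y_t-Y'_t|\le\min(C,|\theta_t-\vartheta_t|)$.

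Let $a=s^{1/4}$ and $\mathcal A=\{|\theta_0|<R-a\}$. A Gaussian tail bound gives $\mathbb P(\mathcal A,\tau\le s)\le Cs^8$. The variable $M\mathbf 1_{\mathcal A}$ is orthogonal to $M^0$. It is also orthogonal to every bounded function of $(\theta_0,X_0,W^0)$, because $W^1$ is independent of these variables. In particular it is orthogonal to $u(\theta_0,X_0)$ and to $\Lambda(Y')$. Take the inner product of (14) with $M\mathbf 1_{\mathcal A}$, and then the infimum over $\vartheta$. This gives
$$\|M\mathbf 1_{\mathcal A}\|_{L^2}\le Cs^2+s^{-2}(\mathcal E_{\min}+Cs^8)^{1/2}.$$

In the other direction, use the Itô isometry, keep only the times $t\le s^2$, and apply Lemma 1(b):
$$\|M\mathbf 1_{\mathcal A}\|_{L^2}^2\ge c\int_{|\theta|<R-2a}\rho_{\epsilon'}\,d\theta\ge cs^2\int_{|\theta|<R-2a}\rho_\epsilon\,d\theta .$$
The last inequality holds because $\lambda\epsilon'/(\lambda+\epsilon')^2=s^2\lambda\epsilon/(s^2\lambda+\epsilon)^2$. The remaining shell of $B$ has volume at most $Ca$. Therefore
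$$\int_B\rho_\epsilon\,d\theta\le C\big(s^{1/4}+s^{-6}\mathcal E_{\min}\big).$$
Since $\mathcal E_{\min}\le C$, we may take $s=c\,\mathcal E_{\min}^{4/25}$, or let $s\to0$ if $\mathcal E_{\min}=0$. This proves Step 1.

*Step 2: from the score to the likelihood ratio.* In this step norms and inner products are in $L^2(\pi)$, and $\nabla=\nabla_x$. Let $Q=\mathcal R_\epsilon-\mathcal R_\epsilon^2$, and define
$$n(\theta)=\langle w,Qw\rangle=\epsilon^{-1}\|\nabla Z\|^2,\qquad\zeta=Qw=Z-\mathcal R_\epsilon Z .$$
Then $|\zeta|\le C$. By the spectral theorem, $\epsilon^{-1}\|\nabla\zeta\|^2\le n$ and $\epsilon^{-1}\|\nabla\mathcal R_\epsilon Z\|^2\le n$.

Fix $i$ and now let $u=\mathcal R^\theta_\epsilon b_i$. Then $|u|\le C$ and $\epsilon^{-1}\|\nabla u\|^2\le C\rho_\epsilon$. We have $\partial_{\theta_i}n=-2\langle b_iw,\zeta\rangle$. Three applications of (2) give
$$\begin{aligned}\langle b_iw,\zeta\rangle&=\langle w,u\zeta\rangle+\epsilon^{-1}\langle w\nabla u,\nabla\zeta\rangle,\\ \langle w,u\zeta\rangle&=\langle Zu,\zeta\rangle+\epsilon^{-1}\langle\nabla Z,\nabla(u\zeta)\rangle,\\ \langle Zu,\zeta\rangle&=\epsilon^{-1}\langle\nabla(Zu),\nabla\mathcal R_\epsilon Z\rangle .\end{aligned}$$
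By the product rule and Cauchy–Schwarz, $|\nabla_\theta n|\le C(n+\rho_\epsilon)$. Also $n(0)=0$, because $w(0,\cdot)=1$. Apply Gronwall's lemma along rays from the origin and integrate in polar coordinates:
$$\int_Bn\,d\theta\le C\int_B\rho_\epsilon(\theta)\,|\theta|^{1-d}d\theta\le C\Big(\int_B\rho_\epsilon\,d\theta\Big)^{1/d}.$$
For the last bound, split the integral at $|\theta|=(\int_B\rho_\epsilon)^{1/d}$ and use $\rho_\epsilon\le C$.

*Step 3: interpolation.* By the spectral theorem, $\epsilon^{-1}\|\nabla_x\partial^\alpha_\theta Z\|^2\le C$ for $|\alpha|\le k+1$. Apply the inequality
$$\|f\|_{H^k(B)}\le C\|f\|_{L^2(B)}^{1/(k+1)}\|f\|_{H^{k+1}(B)}^{k/(k+1)}$$
to $f=\epsilon^{-1/2}\partial_{x_i}Z(\cdot,x)$, and then Hölder's inequality in $(i,x)$. This gives $r\le C(\int_Bn\,d\theta)^{1/(k+1)}$. The three steps together yield $r\le C\mathcal E_{\min}^{1/p}$.

**Part (ii).** Consider first the base model $U^\circ(\theta,\xi)=\xi^2/2+\sin\theta\sin\xi$. Its measure $\sigma$ is non-zero. By part (i), its minimal error is at least an absolute constant $c_0>0$, for all scale parameters in $[1,2]$ and all $\beta$.

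Let $\lambda_j=2^{-j}$ and $\mathcal I_j=[j-\frac14,j+\frac14]$ for $1\le j\le N$. Choose smooth functions $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j=1$ on $\mathcal I_j$. Choose a smooth $V$, with bounded second derivative and quadratic growth, that equals $(x_0-j)^2$ on each $\mathcal I_j$ and is positive elsewhere. For $x=(x_0,\dots,x_N)$ and a large constant $A$, set
$$U(\theta,x)=AV(x_0)+\sum_{j=1}^N\Big(\frac{\lambda_jx_j^2}2+\chi_j(x_0)\sin\theta\,\sin\big(\sqrt{\lambda_j}\,x_j\big)\Big).$$
Assumptions 1 and 2 hold with $K=1$, and $\pi$ is a product measure.

Given $\epsilon\in[2^{-N},1]$, pick $j$ with $\epsilon/\lambda_j\in[1,2]$. While $x_0$ stays in $\mathcal I_j$, it is an Ornstein–Uhlenbeck process, and $(\theta,\sqrt{\lambda_j}\,x_j)$ solves the base system with scale parameter $\epsilon/\lambda_j$. As $A\to\infty$, the probability that $x_0$ starts in $\mathcal I_j$ tends to $1/N$. The probability that it starts there and leaves before time $1$ tends to zero, uniformly in $\epsilon\ge2^{-N}$.

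By the projection used in Step 1, it suffices to consider predictors with squared error at most $4$. The initial coordinates other than $x_j$ are independent of the base system. Conditionally on them, any predictor is admissible for the base model. Hence $\mathcal E_{\min}(\epsilon)\ge c_0/N-o(1)$ as $A\to\infty$, uniformly in $\epsilon$ and $\beta$. Taking $A$ large proves the claim. ∎

### B.6 Proof of Theorem 3

The function $L|\theta|^2/2-U(\theta,x)$ is convex in $\theta$. So, by Hölder's inequality, $L|\theta|^2/2-G(\theta)$ is convex. It is finite almost everywhere, and hence everywhere. Convexity also justifies differentiation under the integral sign. Thus
$$G(\theta')\le G(\theta)+\nabla G(\theta)\cdot(\theta'-\theta)+\tfrac L2|\theta'-\theta|^2 . \tag{15}$$
As $e^{-G}$ is integrable, (15) implies $\inf G>-\infty$ and $|\nabla G|^2\le2L(G-\inf G)$.

Write $b_n=b(\theta_n,X_n)$, $\mathsf B_n=\mathbb E|b_n|^2$ and $F_n=\nabla_xU(\theta_n,X_n)$. Let $\mathsf H_n$ and $\mathsf H_{n+1/2}$ be the relative entropies of $(\theta_n,X_n)$ and $(\theta_{n+1},X_n)$ with respect to the normalisation of $e^{-U}$.

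*Step 1: the parameter update injects little entropy.* By smoothness,
$$\mathbb EU(\theta_{n+1},X_n)-\mathbb EU(\theta_n,X_n)\le-\tfrac\delta2\mathsf B_n+\delta Ld .$$
The map $(\theta,x)\mapsto(\theta-\delta b,x)$ is a diffeomorphism with Jacobian at least $(1-\delta L)^d\ge e^{-2\delta Ld}$. Adding independent noise does not decrease differential entropy. Hence
$$\mathsf H_{n+1/2}\le\mathsf H_n-\tfrac\delta2\mathsf B_n+3\delta Ld . \tag{16}$$

*Step 2: the latent update dissipates entropy.* For $s\in[0,\gamma]$, let $X_{n,s}=X_n-sF_n+\sqrt2\,W_s$ interpolate between $X_n$ and $X_{n+1}$. Let $q_{n,s}$ be its conditional law given $\theta_{n+1}$, and set
$$\mathsf I_n=\frac1\gamma\int_0^\gamma\mathbb E\,I(q_{n,s}|\pi_{\theta_{n+1}})\,ds,\qquad \mathsf e_n=L^2\big(\delta^2\mathsf B_n+2\delta d+\gamma^2\mathbb E|F_n|^2+2\gamma d_x\big).$$
Then $\mathbb E|\nabla_xU(\theta_{n+1},X_{n,s})-F_n|^2\le\mathsf e_n$. Apply Lemma 3 conditionally on $\theta_{n+1}$, and use the chain rule for relative entropy:
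$$\mathsf H_{n+1}\le\mathsf H_{n+1/2}-\tfrac34\gamma\,\mathsf I_n+\gamma\,\mathsf e_n,\qquad\mathbb E|F_n|^2\le2\mathsf I_n+4Ld_x+2\mathsf e_n .$$
Insert the second inequality into the definition of $\mathsf e_n$. Using $\gamma L\le1/8$, $\delta=\epsilon\gamma$ and $\epsilon\le1$, we find
$$\mathsf e_n\le\tfrac14(\epsilon\mathsf B_n+\mathsf I_n)+\epsilon Ld+3\gamma L^2d_x .$$
Together with (16), this gives
$$\frac{\mathsf H_{n+1}-\mathsf H_n}\gamma\le-\tfrac14(\epsilon\mathsf B_n+\mathsf I_n)+4\epsilon Ld+3\gamma L^2d_x .$$
Relative entropy is non-negative, so summing over $n$ yields
$$\frac1N\sum_{n=0}^N(\epsilon\mathsf B_n+\mathsf I_n+\mathsf e_n)\le C\Big(\frac{\mathsf H_0}{N\gamma}+\epsilon Ld+\gamma L^2d_x\Big). \tag{17}$$

*Step 3: descent.* For $n\ge1$ we have $\mathbb E|b_n-b(\theta_n,X_{n-1,s})|^2\le\mathsf e_{n-1}$. Apply (9) to $q_{n-1,s}$ and average over $s$:
$$\mathbb E\big|\mathbb E[b_n|\theta_n]-\nabla G(\theta_n)\big|^2\le2(\mathsf e_{n-1}+\kappa\mathsf I_{n-1}+\eta^2).$$
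By (15) and $L\delta\le\epsilon$,
$$\mathbb EG(\theta_{n+1})\le\mathbb EG(\theta_n)-\tfrac\delta2\mathbb E|\nabla G(\theta_n)|^2+\delta\Big(\mathsf e_{n-1}+\kappa\mathsf I_{n-1}+\eta^2+\epsilon\mathsf B_n+\frac{Ld}\beta\Big).$$
For the first step, (15), Young's inequality and the bound $|\nabla G|^2\le2L(G-\inf G)$ give
$$\mathbb EG(\theta_1)-\inf G\le2\mathsf G_0+\delta\,(\epsilon\mathsf B_0+Ld/\beta).$$
The same estimate shows inductively that all the expectations above are finite. Summing the descent inequality over $1\le n\le N$ and using (17) proves the first assertion. The second follows from $\mu|\theta-\theta^\star|\le|\nabla G(\theta)|$ and Jensen's inequality. ∎
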